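# Exclusion and Pooling under Log-Concave Priors on Large Type Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the probability that an optimal screening mechanism assigns any single contract, for private values and a log-concave prior of dimension $n\le\infty$. In nonlinear pricing with bilinear valuations and convex cost, an interior allocation at which the cost is differentiable is chosen with probability at most $6/\sqrt n$. The constant does not depend on the prior or the cost, and the order is sharp. If the null allocation is such a point, exclusion vanishes at this rate and has probability zero in infinite dimension. The result extends to multiplier preferences and, with a model-dependent constant, to reinsurance with private beliefs. For nonnegative quantities we obtain the bound $8\log n/\sqrt n$ on exclusion when net valuations are nonnegative and pairwise nonpositively correlated.

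## 1 Introduction

We study how many agents an optimal mechanism excludes, or pools on one contract, when private information has many or infinitely many dimensions. The agent's utility is bilinear in type and contract. The principal's utility is concave and does not depend on the type. The prior is log-concave.

Our main result concerns contracts at which the principal's utility is differentiable. If such a contract can be varied both ways in $d$ directions on which types disagree, it is chosen with probability $O(d^{-1/2})$. If $d=\infty$, it is chosen with probability zero. In models with money the constant is universal, and the order $d^{-1/2}$ cannot be improved.

Backhoff-Veraguas, Beissner and Horst [3] proved that optimal contracts exist for very general type and contract spaces. They showed that risk sharing with private beliefs becomes bilinear when written in utility units. They left the structure of optimal contracts open and suggested that pooling be studied case by case. Our theorem restricts pooling at the abstract bilinear level, and it needs no topology on the contract space.

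The best-known general prediction of multidimensional screening points the other way. Armstrong [1] showed that, under a strict convexity condition on the type set, a monopolist facing two or more dimensions of private information excludes a positive mass of agents. This principle was extended in [5, 9, 17], and the geometry of excluded and pooled types remains an active subject [15, 17]. That literature fixes a finite dimension. We show that, under our assumptions, exclusion must become rare as the dimension grows and disappears when it is infinite.

The closest earlier results are those of Armstrong [2] and Bakos and Brynjolfsson [4]. When a law of large numbers makes total surplus predictable, the seller extracts nearly all of it and so serves nearly everyone. We do not assume that surplus is predictable. One coordinate may carry almost all of it, information rents may be large, and the remaining variances may decay arbitrarily fast. Lahr, Niemeyer and Pycia [11] show that optimal menus in their multi-good model are generically infinite. We bound the mass of individual contracts, for every log-concave prior.

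The proof compares two perturbations of an optimal menu.

- The first is a small rebate on profitable contracts, an idea used for other purposes by Madarász and Prat [14]. It shows that few pooled types can be close to leaving their pool.
- The second adds small side contracts. It gives a substitute for the sweeping condition of Rochet and Choné [17] that needs no regularity of the solution. Combined with Prékopa's theorem and a moment inequality from [10], it shows that most pooled types are within order $d^{-1/2}$ of leaving.

Both statements can hold only if the pool is small.

Section 2 gives three examples. Section 3 states the general results, Section 4 applies them and establishes sharpness, and Section 5 concludes. Appendix A collects facts on log-concavity. Appendix B contains the proofs.

## 2 Motivating Examples

A Borel probability $\kappa$ on a separable Banach space is *log-concave* if
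$$\kappa((1-\lambda)A+\lambda B)\ge\kappa(A)^{1-\lambda}\kappa(B)^\lambda$$
for all compact $A,B$ and $\lambda\in(0,1)$. Examples are Gaussian measures, uniform distributions on convex bodies, and laws of convergent series with independent log-concave coefficients. We write $\dim\kappa$ for the dimension of the affine hull of the support, and $E$ for expectation under $\kappa$.

### 2.1 Reinsurance with private beliefs

This is the leading model of [3], with additional smoothness and boundedness assumptions. Let $(\Omega,\mathcal F,Q)$ be a probability space with $L^1(Q)$ separable. The endowments $e_a,e_p$ of agent and principal are bounded, and bounded below by a positive constant. Their utility functions $u_a,u_p:\mathbb R_+\to\mathbb R$ are continuous, concave, strictly increasing, and differentiable on $(0,\infty)$.

The agent's type is the density $\theta\in L^1(Q)$ of his belief. The principal's belief is $P'\ll Q$. A transfer $x$ with $-e_a\le x\le e_p$ is described in utility units by $c=u_a(e_a+x)$. The two parties then obtain
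$$U(\theta,c)=E_Q[\theta c],\qquad V(c)=E_{P'}\big[u_p(e_a+e_p-u_a^{-1}(c))\big].$$

A typical prior is the law of $1+\sum_i\xi_if_i$. Here the $\xi_i$ are independent and uniform on $[-1,1]$, and the $f_i$ are linearly independent with $E_Q[f_i]=0$ and $\sum_i\|f_i\|_\infty<1$. An optimal mechanism then exists by [3]. We ask how many agents it leaves without reinsurance.

### 2.2 Nonlinear pricing with long and short positions

Let $H$ be a separable Hilbert space. An agent of type $\theta\in H$ who takes position $q\in H$ at price $t$ obtains $\langle\theta,q\rangle-t$. The principal earns $t-|q|^2/2$. This is the linear-quadratic model of [17] without sign constraints. An optimal mechanism exists by Lemma 4 below.

For instance, let $H=L^2[0,1]$ and let the path of valuations $\theta$ be a Brownian motion. Its first principal component accounts for the share $8/\pi^2\approx81\%$ of the expected first-best surplus $E|\theta|^2/2$. Surplus is far from predictable, and the problem looks almost one-dimensional.

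### 2.3 Many goods in nonnegative quantities

Suppose instead that the allocation is restricted to $\mathbb R_+^n$, as in [1], or to $[0,1]^n$, as in the bundling problem. The null allocation now lies on the boundary of the feasible set. The values of the goods may be of very different magnitudes, so that their sum obeys no law of large numbers.

## 3 An Abstract Screening Problem

### 3.1 Types, contracts and mechanisms

**Assumption 1.** The following hold throughout.

(a) The type space $\Theta$ is a convex Borel subset of a separable Banach space. The prior $\kappa$ on $\Theta$ is log-concave.

(b) The contract space $C$ is a convex subset of a real vector space $L$. The agent's utility $U(\theta,c)$ is linear in $c\in L$. In $\theta$ it is the restriction of a continuous affine function. There is $\mathbf 1\in L$ with $U(\cdot,\mathbf 1)=1$.

(c) The principal's utility $V:C\to\mathbb R$ is concave.

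(d) The outside option is a contract $c^*\in C$, and $c^*+r\mathbf 1\in C$ for some $r>0$.

We put $V_r=\min\{V(c^*),V(c^*+r\mathbf 1)\}$.

A *mechanism* is a map $\varphi:\Theta\to C$ such that $V\circ\varphi$ is Borel and integrable and
$$U(\theta,\varphi(\theta))\ge U(\theta,\varphi(\theta')),\qquad U(\theta,\varphi(\theta))\ge U(\theta,c^*)\qquad\text{for all }\theta,\theta'\in\Theta.$$
As in [3], the map $\varphi$ itself need not be measurable. It is *optimal* if it maximizes $E[V\circ\varphi]$.

We fix an optimal mechanism and denote its value by $\bar V$. Let $\mu(c)$ be the outer $\kappa$-measure of $\{\varphi=c\}$. Thus $\mu(c^*)$ is the probability of exclusion.

**Definition 1.** The problem is *monetary* if $C=\mathcal Q\times\mathbb R$ for a convex set $\mathcal Q\ni0$ in the dual of the Banach space, $c^*=(0,0)$, and
$$U(\theta,(q,t))=\langle\theta,q\rangle-t,\qquad V(q,t)=W(t-k(q)).$$
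Here $k$ is convex with $k(0)=0$, and $W:\mathbb R\to\mathbb R$ is concave, strictly increasing and differentiable. We take $\mathbf 1=(0,-1)$ and write $\Pi(\theta)$ for the profit $t-k(q)$ at $\varphi(\theta)$.

### 3.2 Regular contracts

A direction $h\in L$ is *feasible* at $c_0\in C$ if $c_0+\varepsilon h\in C$ for some $\varepsilon>0$. It is *two-sided* if both $h$ and $-h$ are feasible. Let $d(c_0)\le\infty$ be the dimension of the space
$$\{U(\cdot,h):h\text{ is two-sided at }c_0\},$$
taken modulo functions that are $\kappa$-almost surely constant.

**Definition 2.** A contract $c_0$ is *regular* if $\mathbf 1$ is two-sided at $c_0$ and there is a linear functional $V'$ on $L$ with $\omega:=-V'(\mathbf 1)>0$ and
$$\lim_{\lambda\downarrow0}\frac{V(c_0+\lambda(c-c_0))-V(c_0)}{\lambda}=V'(c-c_0)\qquad\text{for all }c\in C.$$

Our bounds involve a constant $\Gamma$ that measures the cost of a rebate. In a monetary problem, with $\Pi_0$ the profit at $c_0$, we set
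$$\Gamma=\frac{E[W'(\Pi\vee\Pi_0)]}{W'(\Pi_0)}\le1.\tag{1}$$
In all other problems we set
$$\Gamma=\max\Big\{1,\frac{\bar V-V_r}{r\omega}\Big\}.\tag{2}$$

### 3.3 The size of a pool

Let $c_0$ be regular with $\mu(c_0)>0$. The contracts that can be added to the optimal menu without raising any type's utility form the convex set
$$D=\{c\in C:U(\theta,c)\le U(\theta,\varphi(\theta))\text{ for all }\theta\in\Theta\}.$$
It contains $c^*$ and the range of $\varphi$, and hence $c_0$. For $s\ge0$ define
$$v_s(\theta)=\sup_{c\in D}\Big\{U(\theta,c-c_0)+\frac s\omega\,V'(c-c_0)^+\Big\},\qquad K_s=\{\theta:v_s(\theta)=0\}.$$
The set $K_0$ consists of the types willing to choose $c_0$. The set $K_s$ consists of those who remain willing when promised the share $s$ of the principal's marginal gain from a switch.

**Proposition 1.** *We have $\mu(c_0)\le\kappa(K_0)\le\Gamma$, and*
$$\kappa(K_s)\ge\kappa(K_0)-\Gamma s\qquad\text{for all }s>0.$$

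**Proposition 2.** *For every integer $1\le d\le d(c_0)$, every $s>0$ and every $0<\beta<1/2$,*
$$\kappa(K_s)^2\le(1-\beta^2)^{-d}\,e^{-s(\beta d-1)}\,\kappa(K_0)^2.$$

Taking $s$ and $\beta$ of order $d^{-1/2}$ gives our main result.

**Theorem 1.** *Under Assumption 1, every optimal mechanism and every regular contract $c_0$ satisfy*
$$\mu(c_0)\le\frac{6\,\Gamma}{\sqrt{d(c_0)}}.$$
*In particular, $\mu(c_0)=0$ if $d(c_0)=\infty$.*

At the boundary of $C$ there may be few two-sided directions. One feasible direction of predictable value then suffices. The *net value* of a direction $h$ at $c_0$ is the random variable
$$Y_h=U(\cdot,h)+V'(h)/\omega.$$

**Theorem 2.** *Under Assumption 1, let $c_0$ be regular. Let $h$ be feasible at $c_0$ with $E[Y_h]>0$ and $\operatorname{Var}(Y_h)\le\varsigma^2E[Y_h]^2$, where $\varsigma>0$. Then every optimal mechanism satisfies*
$$\mu(c_0)\le 8\,\Gamma\varsigma\,\max\Big\{1,\,2\log\frac1{\Gamma\varsigma}\Big\}.$$

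The direction $h$ may account for an arbitrarily small part of the total surplus.

### 3.4 Ambiguity

Suppose that the principal distrusts $\kappa$ and has multiplier preferences, a standard class of variational preferences [13]. She evaluates a payoff $X$ by
$$\inf_{\kappa'}\Big\{\int X\,d\kappa'+\gamma H(\kappa'|\kappa)\Big\}=-\gamma\log E[e^{-X/\gamma}],\tag{3}$$
where $\gamma>0$ and $H(\cdot|\cdot)$ is relative entropy.

This amounts to replacing $V$ by $-e^{-V/\gamma}$. The replacement preserves concavity, regularity, net values and the monetary form, so both theorems apply.

The same reasoning covers divergence preferences of the form $\max_m\{m+E[W(X-m)]\}$ (see [7]), provided $W$ is as in Definition 1. A mechanism that is optimal for this criterion, with maximizing constant $m$, is optimal for the utility $W(V-m)$.

## 4 Applications

### 4.1 The motivating examples revisited

**Corollary 1.** *In the model of Section 2.1, let $\kappa$ be log-concave with $\dim\kappa=n$.*

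*(i) Every optimal mechanism assigns the zero transfer with probability at most $M/\sqrt n$, where $M$ does not depend on $\kappa$.*

*(ii) If $n=\infty$, every transfer that leaves both parties' wealth bounded away from zero is assigned with probability zero.*

Indeed, take $L=L^\infty(Q)$. A transfer as in (ii) corresponds to an interior point $c_0$ of $C$ at which $V$ is differentiable, and $d(c_0)=n$. The zero transfer is one of these. Since $V$ is bounded, (2) is bounded uniformly in $\kappa$.

**Corollary 2.** *Consider a monetary problem with a log-concave prior of dimension $n\le\infty$. Let $q_0$ be an interior point of $\mathcal Q$ at which $k$ is Gâteaux differentiable. Then every optimal mechanism assigns $q_0$ with probability at most $6/\sqrt n$.*

*If moreover $q_0=0$ and the principal applies (3) to profit, with optimal value $\mathcal V$, then the probability of exclusion is at most $6e^{-\mathcal V/\gamma}/\sqrt n$.*

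By incentive compatibility, $q_0$ is sold at only one price, so the first claim follows from Theorem 1 and (1). For the second, $\Pi\ge0$ almost surely by Lemma 2 below, and hence $\Gamma=E[e^{-\Pi/\gamma}]=e^{-\mathcal V/\gamma}$.

The worst-case prior in (3) has density $e^{-\Pi/\gamma}/\Gamma$. The second claim thus says that exclusion has probability at most $6/\sqrt n$ under that prior as well.

In the Brownian example of Section 2.2, almost every agent trades and no contract is chosen with positive probability. In particular, no countable menu is optimal.

**Corollary 3.** *Consider a monetary problem with a log-concave prior in which the null contract is regular. Suppose that $n\ge2$ goods are feasible directions at the null contract. Suppose that their net values $Y_1,\dots,Y_n$ (valuation minus marginal cost at zero) are nonnegative, have positive means, and are pairwise nonpositively correlated.*

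*Then every optimal mechanism excludes with probability at most $8\log n/\sqrt n$. With infinitely many such goods, this probability is zero.*

A nonnegative log-concave variable has variance at most its squared mean [6]. The bundle with net value $\sum_iY_i/E[Y_i]$ therefore satisfies the hypothesis of Theorem 2 with $\varsigma=n^{-1/2}$. It also does so with the larger value $\varsigma=n^{-1/2}/\Gamma$. This gives the bound for $n\ge3$, and it is trivial for $n=2$.

### 4.2 Sharpness

**Theorem 3.** *For every $n\ge1$ there is a compactly supported log-concave density on $\mathbb R^n$ for which every optimal mechanism in the model of Section 2.2 excludes with probability at least $1/(7\sqrt n)$.*

In that model, the supremum of the exclusion probability over $n$-dimensional log-concave priors therefore lies between $1/(7\sqrt n)$ and $6/\sqrt n$.

**Remark 1.** Log-concavity cannot simply be dropped. In Section 2.2 let $\theta=R\,e$, where $R$ is uniform on $[0,1]$ and $e$ is an independent random unit vector with any distribution. If $e$ were observable, the optimal allocation would be the familiar one-dimensional solution $q=(2R-1)^+e$. This allocation is incentive compatible even when $e$ is private, because it is the gradient of the convex function $((|\theta|-1/2)^+)^2$. Half of the agents are excluded, in any dimension. This is the construction along rays of [1].

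## 5 Concluding Remarks

For log-concave priors, the mass on a regular contract is controlled by the number of directions in which that contract can be varied and types disagree. In monetary problems the economic importance of those directions plays no role. Positive exclusion in a finite-dimensional approximation is therefore no evidence of exclusion in the infinite-dimensional model.

The results have three limitations.

- They concern exact exclusion and give no lower bound on the size of trades. Agents who would be excluded in a lower-dimensional model may receive very small contracts.
- The absence of atoms is weaker than full separation. A continuum of pools, each of probability zero, is not ruled out.
- We treat private values and ambiguity of the kind described in Section 3.4. Type-dependent utilities of the principal and arbitrary sets of priors, both allowed in the existence theory of [3], are not covered.

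## Appendix A: Abstract Results

We use the following known facts.

**(A1)** A continuous affine image of $\kappa$ in $\mathbb R^d$ is log-concave. If it is not concentrated on a hyperplane, it has a log-concave density [8]. Such a density is bounded and decays exponentially.

**(A2)** If $F(x,\theta)\ge0$ is jointly log-concave and Borel in $\theta$, then $x\mapsto E[F(x,\cdot)]$ is log-concave. The same holds for integration against Lebesgue measure, which is Prékopa's theorem [16]. For $\kappa$, apply the one-dimensional Prékopa–Leindler inequality to the functions $y\mapsto e^y\kappa(F(x,\cdot)>e^y)$.

**(A3)** If $G$ is integrable and log-concave on $\mathbb R^d$, then $x\mapsto x^d\int G^x$ is log-concave on $(0,\infty)$; see [10]. This follows from (A2) applied to $G(z/x)^x$. In particular, for $0<\beta<1$,
$$(1-\beta^2)^d\int G^{1-\beta}\int G^{1+\beta}\le\Big(\int G\Big)^2.$$

**(A4)** A real log-concave variable $Y$ with variance at most $\sigma^2$ satisfies $P(|Y-EY|>t\sigma)\le e^{1-t}$ [12]. Hence $E[e^{|Y-EY|/(2\sigma)}]\le4$.

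**Lemma 1.** *Let $I\ge0$ be log-concave on $[0,\infty)$ with $0<I(0)<\infty$. Let $w,X\ge0$ be random variables with $E[w]<\infty$. If $I(s)-I(0)\le E[w(e^{-sX}-1)]$ for all $s>0$, then*
$$I(s)\le I(0)\exp\big(-sE[wX]/I(0)\big).$$

*Proof.* For $0<s'<s$, concavity and $\log x\le x-1$ give
$$\frac1s\log\frac{I(s)}{I(0)}\le\frac1{s'}\log\frac{I(s')}{I(0)}\le\frac{E[w(e^{-s'X}-1)]}{s'I(0)}.$$
Let $s'\downarrow0$ and use monotone convergence. ∎

## Appendix B: Proofs

### B.1 Comparison with other menus

Without compactness, a perturbed menu may offer no best response. The next lemma shows that approximate best responses suffice.

**Lemma 2.** *Let $c^*\in D'\subset C$ and let $g:\Theta\to\mathbb R$ be Borel. Suppose that, whenever $g(\theta)>V(c^*)$,*
$$\sup\{U(\theta,c):c\in D',\ V(c)\ge g(\theta)\}=\sup_{c\in D'}U(\theta,c)<\infty.$$
*Then $E[g\vee V(c^*)]\le\bar V$. In particular, $V\circ\varphi\ge V(c^*)$ almost surely.*

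*Proof.* Delete from $D'$ all contracts with $V(c)<V(c^*)$. The hypothesis is preserved. Fix $\varepsilon\in(0,1)$ and a continuous, strictly increasing $\rho:\mathbb R\to(0,r)$. For $c\in D'$ put
$$\hat c=(1-\varepsilon)c+\varepsilon\big(c^*+\rho(V(c))\mathbf 1\big)\in C.$$
By concavity, $V(\hat c)\ge(1-\varepsilon)V(c)+\varepsilon V_r$.

On a separable metric space, the supremum of a family of continuous functions is the supremum of a countable subfamily. So there are $c_1=c^*,c_2,\dots$ in $D'$ with
$$\sup_jU(\cdot,\hat c_j)=\sup_{c\in D'}U(\cdot,\hat c).$$
Let $j_N(\theta)$ be the first index that maximizes $U(\theta,\hat c_j)$ over $j\le N$. Then $\theta\mapsto\hat c_{j_N(\theta)}$ is a mechanism.

Suppose $g(\theta)>V(c^*)$ and put $S=\sup_{D'}U(\theta,\cdot)$. By hypothesis,
$$\lim_N\big[(1-\varepsilon)U(\theta,c_{j_N})+\varepsilon\rho(V(c_{j_N}))\big]\ge(1-\varepsilon)S+\varepsilon\rho(g(\theta)).$$
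Since $U(\theta,c_{j_N})\le S$, it follows that $\liminf_NV(c_{j_N})\ge g(\theta)$.

For every type we also have $V(c_{j_N})\ge V(c^*)$. Fatou's lemma now gives
$$(1-\varepsilon)E[g\vee V(c^*)]+\varepsilon V_r\le\bar V.$$
Let $\varepsilon\downarrow0$. For the last claim take $D'=\varphi(\Theta)\cup\{c^*\}$ and $g=V\circ\varphi$. ∎

In Sections B.2–B.5, $c_0$ is regular and $\mu(c_0)>0$. If $\mu(c_0)=0$, the theorems are trivial. An increasing affine transformation of $V$ changes neither $\Gamma$ nor $v_s$, so we normalize
$$V(c_0)=0,\qquad\omega=1.$$
We write
$$\pi=V\circ\varphi,\qquad v(\theta)=v_0(\theta)=U(\theta,\varphi(\theta)-c_0),\qquad a=\kappa(K_0).$$
The function $v_s(\theta)\in[0,\infty]$ is nondecreasing in $s$. It is jointly convex and lower semicontinuous in $(s,\theta)$. Concavity gives $V'(c-c_0)\ge V(c)$ on $C$, and hence
$$v_s\ge v+s\pi^+.\tag{4}$$

### B.2 Proof of Proposition 1

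Let $A=K_0\cap\{\pi\le0\}$. This Borel set contains $\{\varphi=c_0\}$. By (4), it also contains $K_s$ for every $s>0$.

Fix $s>0$ and $0<M<1/s$. For $\delta>0$ put
$$D^+=\{c\in D:V(c)\ge M\delta\},\qquad B_\delta=\Big\{\theta:\sup_{c\in D^+}U(\theta,c-c_0)+\delta>v(\theta)\Big\}.$$
Let $g=\pi\vee M\delta$ on $B_\delta$ and $g=\pi$ elsewhere.

Suppose that all of $D$ is offered and that contracts in $D^+$ are also available with a rebate of $\delta$ utility units. There are three cases.

- If $\pi(\theta)\ge M\delta$, the rebated version of $\varphi(\theta)$ is a best response.
- If $\pi(\theta)<M\delta$ and $\theta\in B_\delta$, the agent's supremum is approached along rebated contracts.
- If $\theta\notin B_\delta$, the contract $\varphi(\theta)$ remains a best response.

In each case the supremum is approached along contracts whose value before the rebate is at least $g(\theta)$. We claim that
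$$E[g]\le\bar V+\Gamma\delta+o(\delta).\tag{5}$$

In a monetary problem, use the menu $D'=D\cup(D^++\delta\mathbf 1)$. The rebated contracts used above for type $\theta$ have profit at least $\Pi(\theta)\vee\Pi_0$ before the rebate. The rebate therefore lowers their value by at most
$$\delta\,W'\big((\Pi(\theta)\vee\Pi_0)-\delta\big)/W'(\Pi_0).$$
Apply Lemma 2 to $g$ minus this quantity. Bounded convergence gives (5).

In the general case, choose $\varepsilon$ with $\varepsilon r=(1-\varepsilon)\delta$ and use the menu
$$D'=\big((1-\varepsilon)D+\varepsilon c^*\big)\cup\big((1-\varepsilon)D^++\varepsilon(c^*+r\mathbf 1)\big).$$
The agent ranks these contracts exactly as described above. Lemma 2 applies to $(1-\varepsilon)g+\varepsilon V_r$ and gives $E[g]\le\bar V+\delta(\bar V-V_r)/r$. This proves (5).

Since $g\ge\pi+M\delta\,1_{A\cap B_\delta}$ and $E[\pi]=\bar V$, we obtain
$$M\kappa(A\cap B_\delta)\le\Gamma+o(1).$$

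Now let $\theta\in A\setminus K_s$. There is $c\in D$ such that $m:=V'(c-c_0)>0$ and $U(\theta,c-c_0)>-sm$. For small $\delta$, the contract
$$c'=c_0+\frac{\delta}{sm}(c-c_0)$$
lies in $D$. It satisfies $V(c')=\delta/s+o(\delta)\ge M\delta$ and $U(\theta,c'-c_0)>-\delta$. Thus $\theta\in B_\delta$ for all small $\delta$. Applying Fatou's lemma and letting $M\uparrow1/s$ yields
$$\kappa(A\setminus K_s)\le\Gamma s.$$

It remains to show that $\kappa(A)=a$. As $\kappa(A)>0$, the last inequality gives $\kappa(K_s)>0$ for some $s>0$. By (A2), the function $s\mapsto\kappa(K_s)$ is log-concave on $[0,\infty)$. Hence
$$\kappa(A)\ge\kappa(K_{\lambda s})\ge a^{1-\lambda}\kappa(K_s)^\lambda\longrightarrow a\qquad(\lambda\downarrow0).$$
So $\kappa(A)=a$ and $\kappa(K_s)\ge a-\Gamma s$.

Finally, $a\le\Gamma$ is clear under (2). Under (1) it holds because $\Pi\le\Pi_0$ on $A$. ∎

### B.3 Side contracts

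Let $h_1,\dots,h_d$ be feasible directions at $c_0$. Replacing $h_i$ by $h_i+V'(h_i)\mathbf 1$, we may assume that $V'(h_i)=0$. Then $\zeta=(U(\cdot,h_i))_{i\le d}$ is the vector of their net values. Put $P=\mathbb R^d$ if all $h_i$ are two-sided, and $P=\mathbb R_+^d$ otherwise.

**Lemma 3.** *There are $\delta_0>0$ and a function $\varepsilon(\delta)$, tending to $0$ as $\delta\downarrow0$, with the following property. Let $0<\delta<\delta_0$. Let $\psi:\mathbb R^d\to\mathbb R$ be convex and $C^1$, with $\nabla\psi\in P$ and $|\nabla\psi|\le\ell$. Put $w=e^{\psi(\zeta)-v/\delta}$ and suppose that*
$$R:=E\big[w\,(1+|\zeta|^2+(v/\delta)^2)\big]<\infty.$$
*Then*
$$\frac1\delta E[w\pi^+]\ge E\big[w\,(\zeta\cdot\nabla\psi(\zeta)-1-v/\delta)\big]-\varepsilon(\delta)(1+\ell^2)R.$$

*Proof.* For $(p,t)\in P\times\mathbb R$ let
$$c(p,t)=c_0+\delta\Big(\sum_ip_ih_i-t\mathbf 1\Big),\qquad N=|(p,t)|.$$
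Suppose $N\le\delta^{-2/3}$. Put $\lambda=\delta(\sum_i|p_i|+|t|)$, which is $O(\delta^{1/3})$. Then $c(p,t)$ is a convex combination of points $c_0+\lambda h$, where $h$ ranges over the feasible directions among $\pm\mathbf 1,\pm h_i$. For small $\delta$ it therefore lies in $C$. Concavity and regularity give $V(c(p,t))\ge\delta t-o(1)\,\delta N$, uniformly in such $(p,t)$.

Choose $\varepsilon_0(\delta)\to0$ at least as large as this $o(1)$ term and as $\delta^{2/3}+|V(c^*)|\delta^{1/3}$. Define
$$b(p,t)=\delta t-\delta\varepsilon_0(\delta)(1+N^2).$$
If $N>\delta^{-2/3}$, then $b(p,t)\le V(c^*)$. Consequently,
$$b(p,t)>V(c^*)\quad\Longrightarrow\quad c(p,t)\in C\ \text{ and }\ V(c(p,t))\ge b(p,t).\tag{6}$$

Fix $y\in\mathbb R$ and put $t_y(z)=z\cdot\nabla\psi(z)-\psi(z)-y$. Add to $D$ all those contracts $c(\nabla\psi(z),t_y(z))$, $z\in\mathbb R^d$, that lie in $C$. Relative to $c_0$, the contract indexed by $z$ gives the agent
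$$\delta\big(\psi(z)+\nabla\psi(z)\cdot(\zeta-z)+y\big)\le\delta(\psi(\zeta)+y),$$
with equality at $z=\zeta$.

Let $S_y=\{v<\delta(\psi(\zeta)+y)\}$. Outside $S_y$, the contract $\varphi(\theta)$ remains a best response. On $S_y$, the contract indexed by $\zeta(\theta)$ is a best response whenever it lies in $C$. By (6), Lemma 2 applies to the function equal to $b(\nabla\psi(\zeta),t_y(\zeta))$ on $S_y$ and to $\pi$ elsewhere. Since $E[\pi]=\bar V$, we get
$$E[\pi^+1_{S_y}]\ge E\big[b(\nabla\psi(\zeta),t_y(\zeta))\,1_{S_y}\big].$$

Multiply by $e^{-y}/\delta$ and integrate over $y\in\mathbb R$. For a fixed type, substitute $y=v/\delta-\psi(\zeta)+x$. Membership in $S_y$ then means $x>0$, and
$$e^{-y}=we^{-x},\qquad t_y(\zeta)=\zeta\cdot\nabla\psi(\zeta)-v/\delta-x.$$
Moreover,
$$\int_0^\infty\big(1+\ell^2+t_y(\zeta)^2\big)e^{-x}\,dx\le7(1+\ell^2)\big(1+|\zeta|^2+(v/\delta)^2\big).$$
Fubini's theorem applies because $R<\infty$. The claim follows with $\varepsilon=7\varepsilon_0$. ∎

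### B.4 Proofs of Proposition 2 and Theorem 1

*Proof of Proposition 2.* Choose two-sided directions $h_1,\dots,h_d$ for which $\zeta$ is not concentrated on a hyperplane. By (A1), $\zeta$ has a bounded density $f$ with moments of all orders. Put $\alpha=1-\beta$.

*Step 1: smoothing.* Let $\xi$ be independent of the type, with density $\chi(z)\propto e^{-\sqrt{1+|z|^2}}$ on $\mathbb R^d$. Expectations now include $\xi$. For $0<\eta\le1$, let $\chi_\eta$ be the density of $\eta\xi$ and put $X=\zeta+\eta\xi$. Define
$$G_s(z)=E\big[e^{-v_s/\delta}\chi_\eta(z-\zeta)\big].$$
For every Borel $F\ge0$ we have $\int FG_s=E[e^{-v_s/\delta}F(X)]$.

By (A2), $G_s(z)$ is jointly log-concave in $(s,z)$. Also $G_s\le G_0\le f*\chi_\eta$. The function $G_0$ is smooth and positive, with $|\nabla\log G_0|\le1/\eta$. Put
$$I(s)=\int G_s^\alpha,$$
which is log-concave by (A2).

The following bounds hold uniformly in $\delta$ and $\eta$:
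$$I(0)\ge a\,\|f\|_\infty^{-\beta}>0,\qquad\int G_0^{1-2\beta}\le B<\infty.\tag{7}$$
The first uses $\int G_0\ge a$ and $G_0\le\|f\|_\infty$. The second follows from Hölder's inequality, because each moment of $f*\chi_\eta$ is bounded uniformly in $\eta\le1$.

*Step 2: the side contracts.* Define
$$\psi(z)=\log E\big[G_0(z+\eta\xi)^{-\beta}\big].$$
This is finite because $G_0(z+\eta\xi)^{-\beta}\le G_0(z)^{-\beta}e^{\beta|\xi|}$. It is convex because mixtures of log-convex functions are log-convex. It is $C^1$ with $|\nabla\psi|\le1/\eta$.

Let $w=e^{\psi(\zeta)-v/\delta}$, so that $E[w]=I(0)$. Concavity of $x\mapsto x^\alpha$ and (4) give
$$I(s)-I(0)\le\alpha\int G_0^{-\beta}(G_s-G_0)\le\alpha E\big[w(e^{-s\pi^+/\delta}-1)\big].$$
By Lemma 1,
$$I(s)\le I(0)e^{-sJ},\qquad J:=\frac{\alpha E[w\pi^+]}{\delta I(0)}.\tag{8}$$

*Step 3: a lower bound for $J$.* We estimate the terms in Lemma 3. Jensen's inequality and (7) give $E[e^{2\psi(\zeta)-v/\delta}]\le B$. By the Cauchy–Schwarz inequality, $R$ is therefore bounded uniformly in $\delta$ and $\eta$, and
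$$E[wv/\delta]\le B^{1/2}E\big[e^{-v/\delta}(v/\delta)^2\big]^{1/2}\longrightarrow0\qquad(\delta\downarrow0).$$

For the main term, write $\zeta=X-\eta\xi$ and use $G_0\nabla(G_0^{-\beta})=-(\beta/\alpha)\nabla(G_0^\alpha)$. Integration by parts gives
$$E[w\,\zeta\cdot\nabla\psi(\zeta)]=\int G_0\,z\cdot\nabla(G_0^{-\beta})\,dz-\mathcal E=\frac{\beta d}{\alpha}I(0)-\mathcal E,$$
where
$$\mathcal E=E\big[e^{-v/\delta}\,\eta\xi\cdot\nabla(G_0^{-\beta})(X)\big].$$
Apply Hölder's inequality with exponents $2,4,4$, and use $|\eta\nabla\log G_0|\le1$. This yields
$$|\mathcal E|\le B^{1/2}\,E[|\xi|^4]^{1/4}\,\|\eta\nabla G_0\|_1^{1/4}.$$

Let $f_0$ be the density of the image of $\kappa|_{K_0}$ under $\zeta$. As $\delta\downarrow0$, the measure $e^{-v/\delta}\kappa$ converges to $\kappa|_{K_0}$ in total variation. Hence
$$\|\eta\nabla G_0\|_1\longrightarrow\|f_0*\eta\nabla\chi_\eta\|_1.$$
The right-hand side tends to zero as $\eta\downarrow0$, because $\int\nabla\chi=0$ and translation is continuous in $L^1$.

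Lemma 3 and the first bound in (7) now give
$$\liminf_{\eta\downarrow0}\ \liminf_{\delta\downarrow0}J\ \ge\ \beta d-\alpha\ \ge\ \beta d-1.\tag{9}$$

*Step 4: from $I$ to probabilities.* By the Cauchy–Schwarz inequality, $G_s\le G_0$, (8) and (A3),
$$\Big(\int G_s\Big)^2\le I(s)\int G_0^{1+\beta}\le e^{-sJ}(1-\beta^2)^{-d}\Big(\int G_0\Big)^2.$$
As $\delta\downarrow0$, we have $\int G_s=E[e^{-v_s/\delta}]\to\kappa(K_s)$ and $\int G_0\to a$. The proposition follows from (9). ∎

*Proof of Theorem 1.* It suffices to show that $a\le6\Gamma/\sqrt d$ for every integer $1\le d\le d(c_0)$. For $d\le36$ this follows from $a\le\Gamma$.

For $d>36$ take $s=4/\sqrt d$ and $\beta=2/\sqrt d<1/3$. Then
$$-d\log(1-\beta^2)\le\frac{d\beta^2}{1-\beta^2}\le\frac92,\qquad s(\beta d-1)=8-s\ge\frac{22}3.$$
Proposition 2 gives $\kappa(K_s)\le e^{-17/12}a\le a/3$. Proposition 1 then gives $2a/3\le4\Gamma/\sqrt d$. ∎

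### B.5 Proof of Theorem 2

Write $Y=Y_h$ and $m=E[Y]$. Put
$$\lambda=\log(8/a)>2,\qquad\tau=\frac1{2\varsigma m\lambda},\qquad s=\frac a{2\Gamma}\le\frac12.$$
By Proposition 1, $\kappa(K_s)\ge a/2$. For every Borel set $S$ with $\kappa(S)\ge a/2$, Jensen's inequality and (A4) give
$$E\big[e^{\tau|Y-m|}\,\big|\,S\big]\le(8/a)^{1/\lambda}=e,\qquad E\big[\tau|Y-m|\,\big|\,S\big]\le1.\tag{10}$$

Use Lemma 3 with $d=1$, $\zeta=Y$ and $\psi(z)=\tau z$. By (A4), $R$ is bounded uniformly in $\delta$. The function $s'\mapsto E[e^{\tau Y-v_{s'}/\delta}]$ is log-concave by (A2). By (4), it satisfies the hypothesis of Lemma 1 with $X=\pi^+/\delta$. Combining the two lemmas and letting $\delta\downarrow0$, we obtain
$$E[e^{\tau Y}1_{K_s}]\le E[e^{\tau Y}1_{K_0}]\,e^{-s(\tau m'-1)},\qquad m'=\frac{E[Ye^{\tau Y}1_{K_0}]}{E[e^{\tau Y}1_{K_0}]}.$$

Exponential tilting with $\tau>0$ increases the mean. So (10) gives $\tau m'\ge\tau E[Y|K_0]\ge\tau m-1$. It also gives
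$$E[e^{\tau Y}1_{K_0}]\le a\,e^{\tau m+1},\qquad E[e^{\tau Y}1_{K_s}]\ge\frac a2\,e^{\tau m-1}.$$
Hence $s(\tau m-2)\le2+\log2$, and so $s\tau m\le4$. This reads
$$a\le16\,\Gamma\varsigma\log(8/a).$$
Either $a\le8\Gamma\varsigma$, or else $\log(8/a)\le\log(1/(\Gamma\varsigma))$. Both cases give the claim. ∎

### B.6 The linear-quadratic model

We first record a standard existence argument.

**Lemma 4.** *In the model of Section 2.2 with $E|\theta|^2<\infty$, an optimal mechanism exists.*

*Proof.* Let $\mathcal U$ be the set of convex functions $u$ on $H$ with $0\le u\le|\cdot|^2/2$. They are equi-Lipschitz on bounded sets, so $\mathcal U$ is sequentially compact for pointwise convergence. Put
$$\Pi(u,\theta)=\max_{q\in\partial u(\theta)}\big\{\langle\theta,q\rangle-u(\theta)-|q|^2/2\big\}\le|\theta|^2/2.$$
By weak compactness of balls, $\Pi$ is jointly sequentially upper semicontinuous. By Fatou's lemma, $E[\Pi(u,\cdot)]$ has a maximizer in $\mathcal U$. The corresponding maximizing subgradients define a mechanism.

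Given any mechanism, delete its loss-making contracts, add the null contract and take the weak closure. The indirect utility $u$ of this menu lies in $\mathcal U$, and $\Pi(u,\theta)$ is at least the original profit for every type. ∎

*Proof of Theorem 3.* Put $p=\sqrt n$ and $m=p+\log(1+p)$. Let $\theta_1$ have density $f_1(x)\propto e^x$ on $[0,m]$, so that
$$\kappa(\theta_1\le p)\le e^{p-m}=\frac1{1+\sqrt n}.$$
For $i\ge2$ let $\theta_i=\varepsilon\xi_i$, where $\xi_i$ has density $\frac{15}{16}(1-x^2)^2$ on $[-1,1]$. All coordinates are independent. The joint density $f$ is log-concave.

Define
$$\Lambda=n+1+\theta\cdot\nabla\log f=2+\theta_1+\sum_{i\ge2}\frac{1-5\xi_i^2}{1-\xi_i^2}.$$
Each term in the last sum has mean $0$ and variance $5$. Therefore
$$E[\Lambda^21_{\{\theta_1\le p\}}]\le\frac{(2+\sqrt n)^2+5(n-1)}{1+\sqrt n}\le6\sqrt n,\tag{11}$$
and $E[\Lambda^2]$ is finite and does not depend on $\varepsilon$.

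Let $u$ be the indirect utility of an optimal mechanism. Its allocation is $q=\nabla u$ almost everywhere. Since $\Pi\ge0$ almost surely, $|\nabla u|\le2|\theta|$ almost everywhere, so $u$ is Lipschitz in the interior of the support. Almost every type in $K=\{u=0\}$ receives the null contract.

*Step 1: Armstrong's argument [1].* Raise all prices by $\delta$ and keep the outside option. This cannot increase profit. Since $\Pi\le\theta\cdot\nabla u$,
$$\delta\,\kappa(u\ge\delta)\le E[\Pi1_{\{u<\delta\}}]\le-E[\theta\cdot\nabla(\delta-u)^+]\le E[(\Lambda-1)(\delta-u)^+].$$
The last step is an integration by parts. Its only boundary term, at $\theta_1=m$, is nonpositive and has been dropped. Dividing by $\delta$ and letting $\delta\downarrow0$ gives
$$E[\Lambda1_K]\ge1.\tag{12}$$

*Step 2: the location of $K$.* Let $q^*(x)=(x+1-e^{m-x})^+$. This function is nondecreasing and is positive exactly for $x>p$. The function $F(x)=(x-q^*(x))f_1(x)$ vanishes at $0$ and at $m$. It satisfies
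$$F'+f_1=(2+x)f_11_{\{x<p\}}.$$
Integration by parts in $\theta_1$ gives
$$E\big[(\theta_1-q^*(\theta_1))q_1-u\big]=-E\big[(2+\theta_1)\,u\,1_{\{\theta_1<p\}}\big]\le0.$$
Each coordinate $i\ge2$ contributes $\theta_iq_i-q_i^2/2\le\varepsilon^2/2$ to profit. Hence
$$\bar V\le\tfrac12E[q^*(\theta_1)^2]-\tfrac12E[(q_1-q^*(\theta_1))^2]+\tfrac12n\varepsilon^2.$$

The mechanism with indirect utility $\int_0^{\theta_1}q^*$ earns $\frac12E[q^*(\theta_1)^2]$, by the same identity. It follows that
$$E[q^*(\theta_1)^21_K]\le E[(q_1-q^*(\theta_1))^2]\le n\varepsilon^2.$$
So $\kappa(K\cap\{\theta_1>p\})\to0$ as $\varepsilon\downarrow0$, uniformly over optimal mechanisms.

*Step 3: conclusion.* By (11), (12) and the Cauchy–Schwarz inequality,
$$1\le\big(6\sqrt n\,\kappa(K)\big)^{1/2}+\big(E[\Lambda^2]\,\kappa(K\cap\{\theta_1>p\})\big)^{1/2}.$$
For sufficiently small $\varepsilon$ this forces $\kappa(K)\ge1/(7\sqrt n)$. ∎
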